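# The range of validity of the Gumbel limit for the $L_\infty$-error of Grenander-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durot, Kulikov and Lopuhaä proved that the supremum distance between a decreasing function $f$ and its Grenander-type estimator is asymptotically Gumbel when $f'$ is negative and Hölder continuous. We determine how far this can be improved. Under a Gaussian approximation that holds in the usual density and regression models, a Gumbel limit with an implicit centering holds whenever the difference quotients of $f$ are bounded away from zero and infinity. Neither bound can be relaxed. If $|f'|$ may approach zero or infinity near one point, however slowly, there is a density for which no normalization gives a nondegenerate limit. For a single Lipschitz density, every nondegenerate log-concave distribution function is a subsequential limit. The explicit centering remains valid if $f'$ and the local variance have modulus of continuity $o(1/\log(1/\delta))$. It can fail if the modulus of $f'$ is $O(1/\log(1/\delta))$.

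*AMS subject classifications.* Primary 62E20, 62G20; secondary 60G70, 62G07.

*Key words and phrases.* Supremum distance, least concave majorant, monotone density, monotone regression, partial attraction, Cameron–Martin formula.

## 1. Introduction

Grenander's [9] estimator of a decreasing density and Brunk's [1] estimator of a monotone regression function are both slopes of least concave majorants. The pointwise limit law of the former is due to Prakasa Rao [17]. Groeneboom [10, 11] developed its connection with the location of the maximum of Brownian motion with parabolic drift, and this led to limit theorems for the $L_1$-error [12] and the $L_p$-error [5]. See [7] for a survey.

The supremum distance was treated by Durot, Kulikov and Lopuhaä [6]. They showed that it is of order $(\log n/n)^{1/3}$ if $f'$ is bounded away from zero and infinity. If moreover $f'$ is Hölder continuous, a weighted version of it is asymptotically Gumbel, with an explicit centering. Their proof replaces $f$ locally by a linear function and applies an extremal limit theorem for Groeneboom's stationary process [14].

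Less is known for rougher functions. Yang and Barber [19] give finite sample uniform bounds for Lipschitz signals, and Cator [2] obtains pointwise rates for general monotone functions. Dümbgen [4] gives lower bounds for confidence bands at continuously differentiable functions, with the same leading constant $2^{1/3}$ as in [6]. We are not aware of a limit law for the supremum distance without a Hölder condition on $f'$.

This leaves a gap between the assumptions that give the rate and those that give the limit law. The purpose of this paper is to locate the point where the limit law breaks down. It turns out that the shape of the limit and its centering break down at different points.

The Gumbel shape needs only the two bounds on the slope. Under a Gaussian approximation of the cumulative estimator, Theorem 2.1 gives a Gumbel limit for every decreasing bi-Lipschitz $f$, with a centering identified to first order. Theorem 2.2 shows that each of the two bounds is sharp. Allowing either one to deteriorate near a single point, at an arbitrarily slow prescribed rate, admits a density for which there is no limit law at all. Fréchet laws then occur along subsequences. If only the upper bound is kept, so do normal, uniform and exponential laws.

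The explicit centering of [6] does require smoothness. Theorem 2.3 establishes it when $f'$ and the local variance have modulus of continuity $o(1/\log(1/\delta))$. Theorem 2.4 shows that $o$ cannot be replaced by $O$. It also gives a continuously differentiable density for which the corresponding confidence band has limiting coverage zero.

For bi-Lipschitz $f$ there is in general no stationary approximation of the required accuracy, and we use no exact tail expansion. Instead, we observe that raising the level of an exceedance amounts to a Cameron–Martin shift of the noise. The expected number of exceedances is therefore log-convex in the level, up to a quadratic term, and this turns logarithmic asymptotics into a ratio limit. The use of Gaussian shifts to study the law of a supremum goes back at least to Tsirelson [18]. Our upper tail bound refines martingale arguments such as those in [5], and the change of measure in the lower bound uses the perturbations of [4]. The examples follow the scheme of Doeblin's universal laws [3], whose analogue for maxima of i.i.d. variables is due to Green [8].

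The paper is organized as follows. Section 2 contains the assumptions and main results. In Section 3 we pass to a Gaussian model and prove the ratio limit. Theorem 2.1 is proved in Section 4, Theorem 2.2 in Section 5, and Theorems 2.3 and 2.4 in Section 6.

## 2. Assumptions and main results

Let $f$ be continuous and nonincreasing on $[0,1]$, and let $F_n$ be a cadlag step estimator of $F(t)=\int_0^tf$. The estimator $\hat f_n$ is the left-hand slope of the least concave majorant of $F_n$. We consider the following assumptions.

**(B1)** There are $0<m\le M<\infty$ such that $m(t-s)\le f(s)-f(t)\le M(t-s)$ for all $s<t$.

**(B2)** There are $\eta>0$, a function $L$ with a continuous positive derivative on $[0,1]$, and versions of $F_n$ and of a Brownian motion or Brownian bridge $B_n$, such that
$$\|F_n-F-n^{-1/2}B_n\circ L\|_\infty=O_p(n^{-2/3-\eta}).$$

These are implied by assumptions (A1)–(A4) of [6]. Two models will serve as examples.

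* In the *density model*, $F_n$ is the empirical distribution function of a sample from a positive density $f$, and $L=F$.
* In the *regression model*, $F_n(t)=n^{-1}\sum_{i\le nt}\{f(i/n)+\varepsilon_i\}$ and $L(t)=t$. The errors are i.i.d. with mean zero, variance one and a finite moment of some order $q>3$.

In both models, (B2) holds for every continuous nonincreasing $f$, by the embeddings in [15, 16].

Fix $0\le u<v\le1$ and let $I_n=(u+\alpha_n,v-\beta_n]$. We assume throughout that $\alpha_n,\beta_n\ge0$ tend to zero and that, as in [6],
$$\min(u+\alpha_n,\,1-v+\beta_n)\,n^{1/3}(\log n)^{2/3}\to\infty .$$
For a positive weight function $w$, define
$$S_n(w)=\sup_{t\in I_n}w(t)\,|\hat f_n(t)-f(t)|.$$
A function is called *Dini–Lipschitz* if its modulus of continuity is $o(1/\log(1/\delta))$ as $\delta\downarrow0$. The standard Gumbel distribution function is $\exp(-e^{-x})$.

### 2.1. Limiting distribution

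**Theorem 2.1.** *Assume (B1) and (B2), and let $w$ be positive and Dini–Lipschitz on $[0,1]$. Put*
$$\Gamma=\operatorname*{ess\,sup}_{t\in[u,v]}\;w(t)^3|f'(t)|L'(t).$$
*Then there is a sequence $c_n\sim(2\Gamma\log n/n)^{1/3}$ such that, for all $x\in\mathbb R$,*
$$\mathbb P\Big(\log n\,\Big\{\frac{S_n(w)}{c_n}-1\Big\}\le x\Big)\to\exp(-e^{-x}).$$

It follows that $c_n$ may be taken to be an $e^{-1}$-quantile of $S_n(w)$. The choice $w=1$ gives the ordinary supremum distance. The derivative $f'$ need only exist almost everywhere, and the essential supremum need not be attained.

### 2.2. Sharpness of the bounds on the slope

In this subsection, $0<u<1/2<v<1$ and $I_n=(u,v]$. A nondegenerate distribution function $G$ is a *partial limit* if $(S_{n_k}(1)-b_k)/a_k$ converges in distribution to $G$ for some $n_k\to\infty$, $a_k>0$ and $b_k\in\mathbb R$.

Let $\mathcal G_1$ consist of the nondegenerate distribution functions of the form
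$$G(x)=\exp\Big\{-\int_{(0,\infty)}e^{-\theta x}\,\nu(d\theta)\Big\},$$
where $\nu$ is a measure and the integral may be infinite. This class contains the Gumbel law and, for $\nu(d\theta)=\theta^{a-1}d\theta$, the Fréchet laws.

Let $\mathcal G_2\supset\mathcal G_1$ consist of all nondegenerate distribution functions $G$ for which $\log G$ is concave. It contains every law with a log-concave density.

**Theorem 2.2.** *Let $\rho:(0,1/2]\to[2,\infty)$ satisfy $\rho(\delta)\to\infty$ as $\delta\downarrow0$. For each of the following statements there is a strictly decreasing positive density $f$ on $[0,1]$, differentiable everywhere and infinitely differentiable except at $1/2$, for which the statement holds in both the density model and the regression model.*

(i) *For $t\ne1/2$, $\ 1/2\le|f'(t)|\le\rho(|t-1/2|)$, and every $G\in\mathcal G_1$ is a partial limit.*

(ii) *For $t\ne1/2$, $\ 1/\rho(|t-1/2|)\le|f'(t)|\le2$, and every $G\in\mathcal G_1$ is a partial limit.*

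(iii) *For all $t$, $\ 0<|f'(t)|\le2$, and every $G\in\mathcal G_2$ is a partial limit.*

*In each case, no affine normalization of $S_n(1)$ has a nondegenerate limit in distribution.*

The last assertion follows from the others by the convergence of types theorem. Under (B1), in contrast, every partial limit is of Gumbel type. We do not claim that $\mathcal G_1$ or $\mathcal G_2$ exhausts the partial limits in the examples.

### 2.3. The centering and confidence bands

Suppose now that $f'$ is continuous and negative. Let $\kappa$ and $\lambda$ be the constants in the expansion $2\lambda|t|\exp(-2|t|^3/3-\kappa|t|)$ of the tails of Chernoff's density [11]. Define
$$\mu_n(C)=1-\frac{\kappa}{2^{1/3}(\log n)^{2/3}}+\frac{\frac13\log\log n+\log(\lambda C)}{\log n},\qquad C_{f,L}=2\int_u^v\Big(\frac{|f'|^2}{L'}\Big)^{1/3},$$
and
$$Z_n=\log n\,\Big\{\Big(\frac n{\log n}\Big)^{1/3}S_n\big(|2f'L'|^{-1/3}\big)-\mu_n(C_{f,L})\Big\}.$$
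Theorem 2.2 of [6] states that $Z_n$ is asymptotically standard Gumbel under (A1)–(A4) of that paper. We use it in only one case, namely the regression model with normal errors, a linear $f$, and $I_n=(1/4,3/4]$.

**Theorem 2.3.** *Assume (B2). Suppose that $f'$ is negative on $[0,1]$ and that $f'$ and $L'$ are Dini–Lipschitz. Then $\mathbb P(Z_n\le x)\to\exp(-e^{-x})$ for all $x$.*

**Theorem 2.4.** *Let $1/2<\gamma\le1$, $0<u<v<1$ and $I_n=(u,v]$. Consider the density model or the regression model with*
$$f(t)=\frac32-t+\frac14\sum_{k\ge1}k^{-1-\gamma}\,\frac{\sin(2^{k+1}\pi t)}{2^{k+1}\pi}.$$
*Then $1/3\le|f'|\le2$, and $f'$ has modulus of continuity $O\{(\log(1/\delta))^{-\gamma}\}$. If $\gamma=1$, there is a $c>0$ such that*
$$\limsup_{n\to\infty}\mathbb P(Z_n\le x)\le\exp(-e^{c-x})\qquad\text{for all }x.$$
*If $\gamma<1$, then $Z_n\to\infty$ in probability.*

The event $\{Z_n\le x\}$ is the coverage event of the band proposed in [6], computed with the true $f'$ and $L'$. For $\gamma<1$ its probability tends to zero at every nominal level. Theorem 2.1 still applies to these functions with $w=1$, and yields a band with the correct limiting coverage if $c_n$ is known. We do not address the estimation of $c_n$.

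## 3. The Gaussian model

Write $T=n^{1/3}$ and $\ell=(\log n)^{1/3}$. We abbreviate "with probability tending to one" to w.h.p. The letters $c$ and $C$ denote positive constants that may change from line to line.

For an upper semicontinuous function $y$ on a compact interval $J$, the left-hand slope of the least concave majorant at an interior point is
$$\partial_Jy(t)=\inf_{s\in J,\ s<t}\ \ \sup_{r\in J,\ r\ge t}\ \frac{y(r)-y(s)}{r-s}.\tag{3.1}$$
We have $\partial_Jy(t)\ge a$ if and only if the greatest maximizer of $y(s)-as$ is at least $t$.

Write $B_n(s)=W_n(s)-sW_n(1)$ in the bridge case and $B_n=W_n$ otherwise, where $W_n$ is a Brownian motion. On $[0,T]$, put
$$\varphi(t)=Tf(t/T),\qquad \sigma^2(t)=L'(t/T),\qquad Y(t)=\int_0^t\varphi+X(t),$$
where $X(t)=T^{1/2}W_n(L(t/T))$. Then $dX=\sigma\,dW$ for a Brownian motion $W$, and $\varphi$ has the same slopes as $f$. Define
$$\hat\varphi_J=\partial_JY,\qquad\Delta_J=\hat\varphi_J-\varphi,$$
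omitting the subscript when $J=[0,T]$. A weight $w$ is regarded as a function on $[0,T]$ by the same change of variable.

Except in Lemma 3.4, the results of this section apply to any bounded nonincreasing $\varphi$ and any measurable $\sigma$. Both may depend on $n$, provided that $\sigma$ stays bounded away from zero and infinity.

### 3.1. Approximation and tail bounds

**Lemma 3.1.** *Suppose that $|(\tilde y-y)(r)-(\tilde y-y)(s)|\le\epsilon^2+\epsilon|r-s|$ for all $r,s\in J$. If $t\pm\epsilon$ are interior to $J$, then*
$$\partial_Jy(t+\epsilon)-2\epsilon\le\partial_J\tilde y(t)\le\partial_Jy(t-\epsilon)+2\epsilon .$$

*Proof.* In (3.1) for $\tilde y$, restrict the infimum to $s<t-\epsilon$. The difference quotients of $y$ and $\tilde y$ then differ by at most $2\epsilon$. Extending the supremum to $r\ge t-\epsilon$ gives the upper bound. For the lower bound, exchange $y$ and $\tilde y$. ∎

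**Lemma 3.2.** *Let $J=[t_-,t_+]$, $t\in(t_-,t_+)$ and $\bar\sigma=\sup_J\sigma$.*

(i) *For all $a$,*
$$\mathbb P(\hat\varphi_J(t)\ge a)\le\exp\Big\{-\frac1{2\bar\sigma^2}\int_{t_-}^t(a-\varphi)_+^2\Big\},\qquad
\mathbb P(\hat\varphi_J(t)\le a)\le\exp\Big\{-\frac1{2\bar\sigma^2}\int_t^{t_+}(\varphi-a)_+^2\Big\}.$$

(ii) *Suppose that $\varphi$ is $C$-Lipschitz, $t-t_-\le C\ell$, $t_+-t\ge\ell$, $|a-\varphi(t)|\le C\ell$, and $\sigma=(1+o(1))\sigma(t)$ on $J$. Then, uniformly under these conditions,*
$$\mathbb P(\hat\varphi_J(t)>a)\ge\exp\Big\{-\frac1{2\sigma^2(t)}\int_{t_-}^t(a-\varphi)_+^2-o(\ell^3)\Big\}.$$

*Proof.* (i) If $\hat\varphi_J(t)\ge a$, then $Y(s)-as$ is maximized at some $r\ge t$. The function $\psi=(a-\varphi)_+$ is nonnegative and nondecreasing. Integration by parts therefore gives $\int_{t_-}^r\psi\,(dY-a\,ds)\ge0$, that is, $\int_{t_-}^r\psi\,dX\ge\int_{t_-}^r\psi^2$. Hence the supermartingale
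$$r\mapsto\exp\Big\{\bar\sigma^{-2}\Big(\int_{t_-}^r\psi\,dX-\frac12\int_{t_-}^r\psi^2\Big)\Big\}$$
reaches the value $\exp\{\frac12\bar\sigma^{-2}\int_{t_-}^t\psi^2\}$. The maximal inequality gives the first bound. The second follows by reversing time.

(ii) Fix $0<\epsilon<1$. Let $\mathbb P^*$ be the law of $Y$ when $\varphi$ is replaced by $\max(\varphi,a+\epsilon\ell)$ on $[t_-,t+\epsilon\ell]$. The new drift is nonincreasing. By (i), the event $E=\{\hat\varphi_J(t)>a\}$ satisfies $\mathbb P^*(E)\ge1-\exp(-c\epsilon^3\ell^3)$. The Kullback–Leibler divergence of $\mathbb P^*$ from $\mathbb P$ is
$$K=\frac12\int_{t_-}^{t+\epsilon\ell}\frac{(a+\epsilon\ell-\varphi)_+^2}{\sigma^2}\le\frac1{2\sigma^2(t)}\int_{t_-}^t(a-\varphi)_+^2+(C\epsilon+o(1))\ell^3 .$$
Apply the entropy inequality $\mathbb P(E)\ge\exp\{-(K+\log2)/\mathbb P^*(E)\}$ and let $\epsilon\downarrow0$. ∎

In particular, if $\varphi$ is $M$-Lipschitz on $J\supset[t-h/M,t+h/M]$, then
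$$\mathbb P(\pm\Delta_J(t)\ge h)\le\exp\{-h^3/(6M\bar\sigma^2)\}.\tag{3.2}$$
Suprema can be reduced to grids. Since $\hat\varphi_J$ is nonincreasing, moving a distance $\delta$ to the left lowers $\Delta_J$ by at most $M\delta$. Moving a distance $\delta$ to the right lowers $-\Delta_J$ by at most $M\delta$.

**Lemma 3.3.** *Suppose that $\varphi$ is $M$-Lipschitz.*

(i) *There is a constant $C_1$, depending only on $M$ and the upper bound for $\sigma$, such that $|\Delta|\le C_1\ell$ on $[\ell,T-\ell]$ w.h.p.*

(ii) *On the event in (i), let $t\in J$. Suppose that $\varphi$ drops by more than $2C_1\ell$ within $J\cap[\ell,T-\ell]$ on each side of $t$. Then $\hat\varphi_J(t)=\hat\varphi(t)$.*

(iii) *If $A_n$ is an interval of length $O(\ell^2)$ whose distance from $\{0,T\}$ is much larger than $\ell^{-2}$, then $\sup_{A_n}|\Delta|=o_p(\ell)$.*

*Proof.* (i) For $C\ge2M$ and $t\in[\ell,T-\ell]$, Lemma 3.2(i) gives $\mathbb P(|\Delta(t)|\ge C\ell)\le2\exp(-cC^2\ell^3)$. Take $C$ large and sum over a grid of $O(T)$ points with mesh at most one.

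(ii) On each side of $t$, the slope $\hat\varphi$ is not constant, so the majorant touches $Y$ at a point of $J$. Between these two points, the majorants on $J$ and on $[0,T]$ coincide.

(iii) Fix $\epsilon>0$ and use a grid of mesh $\epsilon\ell/M$ that starts at the left endpoint of $A_n$. At a grid point $t$,
$$\mathbb P(\Delta(t)\ge\epsilon\ell)\le\exp\{-c\epsilon^2\ell^2\min(t,\epsilon\ell)\}.$$
This tends to zero at the first point and is at most $\exp(-c\epsilon^3\ell^3)$ at the $O(\ell)$ other points. Thus $\sup_{A_n}\Delta\le2\epsilon\ell$ w.h.p. The argument for $-\Delta$ is symmetric. ∎

Let $H_n$ be any interval obtained from $TI_n$ by deleting, at each end, a piece of length between $\ell^2$ and $2\ell^2$. Put $S_n^*=\sup_{H_n}w|\Delta|$.

**Lemma 3.4.** *Assume (B1) and (B2). Let $w$, which may depend on $n$, be uniformly bounded and oscillate by $o(1/\log n)$ on unit subintervals of $[0,T]$. If $TS_n(w)$ or $S_n^*$ exceeds $c\ell$ w.h.p. for some $c>0$, then*
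$$TS_n(w)-S_n^*=o_p(\ell^{-2}).$$

*Proof.* Let $\tilde Y$ be the upper semicontinuous version of $T^2F_n(\cdot/T)$, so that $\partial\tilde Y(t)=T\hat f_n(t/T)$. By (B2), $\tilde Y-Y$ is the sum of a term that is uniformly $O_p(n^{-\eta})$ and, in the bridge case, a term with slope $O_p(n^{-1/6})$. Hence Lemma 3.1 applies w.h.p. with $\epsilon=n^{-\eta_0}$, for any $0<\eta_0<\min(\eta/2,1/6)$.

Each of $|\partial\tilde Y-\varphi|$ and $|\Delta|$ at $t$ is therefore at most $(M+2)\epsilon$ plus the maximum of the other at $t\pm\epsilon$. By Lemma 3.3(i), shifting the argument of $w$ changes the weighted error by $o_p(\ell^{-2})$. By Lemma 3.3(iii), the deleted end pieces, enlarged by $\epsilon$, contribute $o_p(\ell)$. They therefore do not determine the supremum. ∎

### 3.2. Exceedances

For an interval $A$ inside a *window* $J$, put
$$\xi^\pm=\sup_{t\in A}\ \pm w(t)\Delta_J(t).$$
These variables depend only on the increments of $X$ on $J$. For a finite family of such variables, let $\Lambda_n(h)$ be the sum of their probabilities of exceeding $h$.

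**Lemma 3.5.** *Suppose that the windows have disjoint interiors, and that each carries one variable $\xi^+$ and one variable $\xi^-$, possibly with different intervals $A$. If the probabilities of exceeding $h=h_n$ tend to zero uniformly, then the probability that no variable exceeds $h$ is $\exp\{-\Lambda_n(h)\}+o(1)$.*

*Proof.* By (3.1), adding a nondecreasing function to $X$ increases $\xi^+$ and decreases $\xi^-$. Given the increments of $X$ on a finite grid, the conditional probabilities of $\{\xi^+>h\}$ and $\{\xi^->h\}$ are thus monotone in these independent increments, in opposite directions. By Harris' inequality [13] and martingale convergence, the two events are negatively correlated.

If their probabilities are $p^+$ and $p^-$, their union has probability between $p^++p^--p^+p^-$ and $p^++p^-$. By independence of the windows, the probability of no exceedance is $\exp\{-(1+o(1))\Lambda_n(h)\}$. ∎

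The next lemma takes the place of an exact tail expansion.

**Lemma 3.6.** *Suppose that all windows have length at most $C\ell$, and that $w$ is a fixed positive Dini–Lipschitz weight. Suppose that*
$$\ell^{-3}\log\Lambda_n(z\ell)\to-\Psi(z)$$
*for all $z$ in an open subinterval of $(0,\infty)$, on which $\Psi$ is continuously differentiable. If $z_n\to z$ in that interval and $x_n\to x$, then*
$$\frac{\Lambda_n(z_n\ell+x_n\ell^{-2})}{\Lambda_n(z_n\ell)}\to e^{-\Psi'(z)x}.$$

*Proof.* Suppose first that $w$ is replaced by a constant $w_A$ on each $A$. Subtracting $bt$ from $X(t)$ subtracts $b$ from $\Delta_J$. So there is a set $\mathcal E$ of paths, not depending on $h$, such that $\xi^+>h$ if and only if the path $X(t)-ht/w_A$ lies in $\mathcal E$. By the Cameron–Martin formula,
$$\mathbb P(\xi^+>h)=\exp\Big\{-\frac{h^2}{2w_A^2}\int_J\sigma^{-2}\Big\}\ \mathbb E\Big[\mathbf 1_{\mathcal E}(X)\exp\Big\{-\frac h{w_A}\int_J\sigma^{-2}dX\Big\}\Big].$$
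The expectation is a Laplace transform, and hence is log-convex in $h$. It follows that $e^{C'\ell h^2}\mathbb P(\xi^+>h)$ is log-convex, for a constant $C'$ common to all windows. The same holds for $\xi^-$. Sums of log-convex functions are log-convex, so
$$g_n(z)=\ell^{-3}\log\Lambda_n(z\ell)+C'z^2$$
is convex.

The functions $g_n$ converge pointwise to the differentiable function $g(z)=C'z^2-\Psi(z)$. A chord slope of $g_n$ over an interval shrinking to $z$ lies eventually between the chord slopes over $[z-2\delta,z-\delta]$ and $[z+\delta,z+2\delta]$. It therefore tends to $g'(z)$. Applying this to the chord between $z_n$ and $z_n+x_n\ell^{-3}$ proves the assertion.

In general, let $\bar\Lambda_n$ be the sum obtained by freezing $w$ at one point of each $A$. The Dini–Lipschitz condition gives $\epsilon_n=o(\ell^{-3})$ such that
$$\bar\Lambda_n(h(1+\epsilon_n))\le\Lambda_n(h)\le\bar\Lambda_n(h(1-\epsilon_n)),\qquad h>0.$$
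By monotonicity, the hypothesis passes from $\Lambda_n$ to $\bar\Lambda_n$. Since $\ell\epsilon_n=o(\ell^{-2})$, the conclusion passes back. ∎

## 4. Proof of Theorem 2.1

Put $z_0=(2\Gamma)^{1/3}$ and $R=C_2\ell$, where
$$C_2\ge\max\{1,\ 3C_1/m,\ 3z_0/(m\min w)\}.$$
Choose $H_n$ so that it is a union of consecutive *blocks* of length $R$. To an interval $A\subset H_n$ we attach the window obtained by extending $A$ by $R$ on each side. By Lemma 3.3(ii), w.h.p. $\Delta_J=\Delta$ on $A$ for all these intervals simultaneously.

Let $\Lambda_n$ be the sum of the exceedance probabilities of $\xi^+$ and $\xi^-$ over all blocks. For fixed $K\ge3$, we also delete the blocks whose indices lie in two consecutive residue classes modulo $K$. The residues may depend on $n$. The remaining blocks form *runs*, whose windows have disjoint interiors. Let $\tilde\Lambda_n$ be the corresponding sum over runs.

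We first show that, for $0<z<2z_0$,
$$\lim\ell^{-3}\log\Lambda_n(z\ell)=\lim\ell^{-3}\log\tilde\Lambda_n(z\ell)=\frac13-\frac{z^3}{6\Gamma}.\tag{4.1}$$

On each window, $w$ and $\sigma$ are constant up to a factor $1+o(1)$. Hence $\varphi$ has Lipschitz constant at most $(1+o(1))\Gamma/(w^3\sigma^2)$ there. Apply (3.2) on a unit grid, with $h=(1-o(1))z\ell/w$. This gives, uniformly over blocks and runs,
$$\mathbb P(\xi^\pm>z\ell)\le n^{-z^3/(6\Gamma)+o(1)}.\tag{4.2}$$
There are at most $T$ blocks or runs, which proves the upper bound in (4.1).

For the lower bound, fix $0<\Gamma'<\Gamma$. By Lebesgue's differentiation theorem and Egorov's theorem, there is a set $E$ of positive measure, contained in a compact subinterval of $(u,v)$, with two properties. First, $w^3|f'|L'>\Gamma'$ on $E$. Second,
$$f(t_0+y)-f(t_0)=f'(t_0)y+o(|y|)\quad\text{as }y\to0,\text{ uniformly in }t_0\in E.$$
Every point of $TE$ is within distance $KR$ of a run. Thus at least $cT/\ell$ runs, and as many blocks, are within distance $KR$ of a point $Tt_0$ with $t_0\in E$.

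On the window of such a run or block, $\varphi$ differs by $o(\ell)$ from a linear function with slope $f'(t_0)$. Lemma 3.2(ii) at the midpoint gives $\mathbb P(\xi^+>z\ell)\ge n^{-z^3/(6\Gamma')-o(1)}$. Letting $\Gamma'\uparrow\Gamma$ proves (4.1).

Now define
$$h_n=\inf\{h:\Lambda_n(h)\le1\},\qquad h_n(x)=h_n(1+x/\log n).$$
By (4.1), $h_n/\ell\to z_0$. For $\Psi(z)=z^3/(6\Gamma)-1/3$ we have $z_0\Psi'(z_0)=1$. Lemma 3.6 therefore yields
$$\frac{\Lambda_n(h_n(x))}{\Lambda_n(h_n)}\to e^{-x},\qquad\frac{\tilde\Lambda_n(h_n(x))}{\tilde\Lambda_n(h_n)}\to e^{-x}.\tag{4.3}$$
Since $\Lambda_n(h_n(x))$ is at most one for $x>0$ and exceeds one for $x<0$, it follows that $\Lambda_n(h_n)\to1$.

Put $P_n(x)=\mathbb P(S_n^*\le h_n(x))$ and fix $x$. By averaging over the residues, we can choose them so that the deleted blocks carry at most a fraction $2/K$ of $\Lambda_n(h_n(\min(x,0)))$. Lemma 3.5 and (4.2) then give
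$$\big|P_n(y)-\exp\{-\tilde\Lambda_n(h_n(y))\}\big|\le2e^{|x|}/K+o(1),\qquad y\in\{0,x\}.$$
Combine this with (4.3) and let $K\to\infty$. The map $p\mapsto p^{e^{-x}}$ is uniformly continuous on $[0,1]$, so
$$P_n(x)-P_n(0)^{e^{-x}}\to0\qquad\text{for every }x.\tag{4.4}$$

It remains to keep $P_n(0)$ away from zero and one. The union bound gives $P_n(1)\ge1-e^{-1}-o(1)$, and then (4.4) gives $\liminf P_n(0)>0$. Blocks whose indices are congruent modulo three have windows with disjoint interiors, and one of the three classes carries at least a third of $\Lambda_n(h_n)$. By Lemma 3.5, $P_n(0)\le e^{-1/3}+o(1)$.

Consequently $x_n=\log(-\log P_n(0))$ is bounded. By monotonicity, (4.4) holds locally uniformly in $x$, so $P_n(x_n+x)\to\exp(-e^{-x})$. The theorem follows from Lemma 3.4, with $c_n=h_n(x_n)/T$. ∎

## 5. Proof of Theorem 2.2

We start from $f_0(t)=3/2-t$ and insert many short steps into its graph. This is done in stages, and each stage determines the law of the supremum at one sample size. In this section $w=1$, and slopes are given in absolute value.

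### 5.1. A single step

A *step* is a continuous piecewise linear modification of the rescaled line $Tf_0(\cdot/T)$. It is symmetric under reflection in its center, which lies on the line. It consists of:

* a *central piece* of slope $M$, over which the function drops by $d$;
* on each side, a *shoulder* of slope $m$ and length $D$;
* beyond each shoulder, a piece of slope $1/2$ or $3/2$ that returns to the line;
* at each end, a *margin* on the line, of length $R\asymp\ell$.

The window $J$ is the whole step. The *upper core* is the interior of the union of the central piece and the right shoulder. The *lower core* is its mirror image. We define $\xi^+$ on the upper core and $\xi^-$ on the lower core. If $\sigma=1$ on $J$, they have the same law by symmetry.

Fix $M$ and $z$ with $0<z^3<2M$. We use two types of step, each with its own scale $a_n$.

*Type I* has parameters $0<m\le1/2$ and $1\le\theta<M/m$, and
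$$d=z\ell\Big\{1-\Big(\frac{\theta-1}{M/m-1}\Big)^{1/2}\Big\},\qquad D=\frac{2z\ell}m,\qquad a_n=\frac{2M}{(z\ell)^2}.$$

*Type II* has a parameter $y\in\mathbb R$, and
$$m=0,\qquad d=z\ell+ya_n,\qquad D=\ell^{18},\qquad a_n=\ell^{-6}.$$

**Lemma 5.1.** *Suppose that $\sigma=1$ on $J$. There are numbers $p_n\to0$, with $p_n\ge n^{-\psi-o(1)}$, such that for every $x$,*
$$\frac{\mathbb P(\xi^\pm>z\ell+xa_n)}{p_n}\to\begin{cases}e^{-\theta x}&\text{for type I},\\(y-x)_+&\text{for type II}.\end{cases}$$
*Here $\psi=z^3/(6M)$ for type II, and for type I,*
$$\psi=\frac{z^3}{6M}\Big\{1+\frac{(\theta-1)^{3/2}}{(M/m-1)^{1/2}}\Big\}.\tag{5.1}$$

*Proof. Type I.* Let $0<z'<2z$ and let $t$ be in the upper core. Taking the height above $\varphi(t)$ as the variable of integration, the exponent in Lemma 3.2 at $a=\varphi(t)+z'\ell$ becomes
$$\frac12\int_0^{z'\ell}\frac{(z'\ell-s)^2}{k(s)}\,ds,$$
where $k(s)$ is the slope at that height. We have $k=M$ on an interval of length at most $d$, and $k=m$ elsewhere. The integral is smallest when $t$ is the right endpoint of the central piece. There it equals $\ell^3\Psi(z')$, with
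$$\Psi(z')=\frac{z'^3}{6M}+\Big(\frac1m-\frac1M\Big)\frac{(z'-d/\ell)_+^3}6 .$$
Lemma 3.2(i) on a unit grid, and Lemma 3.2(ii) at this endpoint, give $\ell^{-3}\log\mathbb P(\xi^+>z'\ell)\to-\Psi(z')$. Direct calculation shows that $\Psi(z)=\psi$ and $\Psi'(z)=\theta z^2/(2M)$. Now apply Lemma 3.6, and take $p_n=\mathbb P(\xi^+>z\ell)$.

*Type II.* Choose coordinates in which the central piece is $[0,b]$, with $\varphi(0)=0$ and $\varphi(b)=-d$. For a path $Z$ on $[0,b+\ell^2]$, let
$$V=\max_{[b,b+\ell^2]}Z-Z(0),$$
and let $E$ be the event that $Z$ attains its maximum in $[b,b+\ell^2]$. Define
$$\chi_n=\mathbb E[\min(V,\log n)\mathbf 1_E]\qquad\text{for }Z=Y.$$
The event $\{\hat\varphi_{[0,b+\ell^2]}(b)>1\}$ implies both $E$ and $V\ge b\ge1$. Hence Lemma 3.2(ii) gives
$$n^{-\psi-o(1)}\le\chi_n\le\log n.$$
We take $p_n=2a_n\chi_n$.

We claim that, for fixed $c\ge0$ and $c'>0$, and with $\epsilon=c'a_n$,
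$$\mathbb P\big(\hat\varphi_J(b-ca_n)\ge-\epsilon\big)=(1+o(1))\,2\epsilon\chi_n.\tag{5.2}$$
Put $Z(s)=Y(s-ca_n)-Y(-ca_n)+\epsilon s$. The event in (5.2) is that the greatest maximizer of $Z$ is at least $b$. By Lemma 3.2(i), this maximizer exceeds $b+\ell^2$ with probability $o(n^{-2})$. Also $\mathbb P(V>\log n)=o(n^{-2})$, because $Z$ has drift at most $\epsilon$ on $[0,b+\ell^2]$.

The process $Z(-s)$, $s\ge0$, is independent of $(V,\mathbf 1_E)$. It is a Brownian motion with drift $-\epsilon$ up to time $D-1$, and its drift is at most $-\epsilon$ afterwards. The supremum of a Brownian motion with constant drift $-\epsilon$ is exponential with rate $2\epsilon$. It is attained after time $D-1$ with probability at most $\exp\{-\epsilon^2(D-1)/2\}=o(n^{-2})$. The probability in (5.2) is therefore
$$\mathbb E[(1-e^{-2\epsilon V})\mathbf 1_E]+o(n^{-2})=(1+o(1))\,2\epsilon\,\mathbb E[\min(V,\log n)\mathbf 1_E]+o(n^{-2}),$$
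where we used $\epsilon\log n\to0$.

On $[0,b+\ell^2]$, the drifts of $Z$ and $Y$ differ by $O(a_n)$. The log-likelihood ratio of their laws is normal, with standard deviation $O(\ell^{-5})$ and mean $O(\ell^{-10})$. Under either law it lies in $[-1/\ell,1/\ell]$ outside an event of probability $o(n^{-3})$. Since $\psi<1/3$, the last expectation is $(1+o(1))\chi_n$, and (5.2) follows.

For $x<y$, take $\epsilon=(y-x)a_n$, so that $z\ell+xa_n=d-\epsilon$. By monotonicity of $\hat\varphi_J$,
$$\{\hat\varphi_J(b)>-\epsilon\}\subset\{\xi^+>d-\epsilon\}\subset\{\hat\varphi_J(b-2\epsilon/M)\ge-\epsilon\}\cup\{\hat\varphi_J(0)\ge\epsilon\}.$$
The last event has probability at most $\exp(-D\epsilon^2/2)=o(n^{-2})$. Thus (5.2) gives the assertion for $x<y$. The case $x\ge y$ follows by monotonicity in $x$. ∎

### 5.2. A single stage

Let $g$ be nonincreasing and $M'$-Lipschitz, with $M'\ge3/2$. Suppose that $g=f_0$ on $[0,1/2+\delta_0]$ for some $\delta_0>0$. Choose $M>M'$ and put $z^3=M+M'$, so that
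$$\frac{z^3}{6M}<\frac13<\frac{z^3}{6M'}.\tag{5.3}$$

Consider a finite sum of one of the two forms
$$Q(x)=\sum_ic_ie^{-\theta_ix}\quad(\theta_i\ge1),\qquad\qquad Q(x)=\sum_ic_i(y_i-x)_+,\tag{5.4}$$
with $c_i>0$. To its $i$th term we attach a step of type I or type II, respectively, with associated numbers $p_{i,n}$ and $\psi_i$. For type I we use a common $m$, and assume that $\theta_i<M/m$ and $\psi_i<1/3$ for all $i$. For type II the last inequality follows from (5.3). The margins have length $R=\max(3C_1,z)\ell$, where $C_1$ corresponds to $M$ and $\sigma^2\le3/2$.

Put
$$r_n=(\log n)^{-10},\qquad U_n=T[1/2+r_n,\,1/2+2r_n].$$
Obtain $\varphi$ from $Tg(\cdot/T)$ by inserting $\lceil c_i/(2p_{i,n})\rceil$ copies of the $i$th step into $U_n$, without overlap. They fit for large $n$, since their total length is at most $n^{\max_i\psi_i+o(1)}$.

**Lemma 5.2.** *Suppose that $1/2\le\sigma^2\le3/2$, that $\sigma\le1$ on $[T/2,T]$, and that $\sigma=1$ on $U_n$. Let $H$ be an interval with $U_n\subset H\subset[\ell^2,T-\ell^2]$. Then for every $x$, uniformly in $\sigma$ and $H$,*
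$$\mathbb P\Big(\sup_H|\Delta|\le z\ell+xa_n\Big)\to e^{-Q(x)}.$$

*Proof.* By Lemma 3.3, w.h.p. $\Delta=\Delta_J$ on the cores of every step, and $\Delta=\Delta_{[T/2,T]}$ on $[T/2+R,T-\ell^2]$.

We show that the error outside the cores is negligible. Let $h\le z\ell$ and let $t\in H$ lie outside the upper cores. If $t\le T/2+R$, the slope near $t$ is one and $\sigma^2\le3/2\le M'$. So Lemma 3.2(i) bounds the probability of $\Delta(t)\ge h$ by $\exp\{-h^3/(6M')\}$.

If $t>T/2+R$, we use the window $[T/2,T]$, on which $\sigma\le1$. The same bound then holds provided that
$$\int_{T/2}^t(\varphi(t)+h-\varphi)_+^2\ge\frac{h^3}{3M'}.\tag{5.5}$$
To the left of $t$, the slope is at most $M'$ until an entire right shoulder has been crossed. A shoulder of type I rises by $2z\ell>h$, so (5.5) holds in that case. For type II, let $s$ be the value of $(\varphi(t)+h-\varphi)_+$ on the first such shoulder, or zero if there is none. The integral is at least $(h^3-s^3)/(3M')+Ds^2$, and again (5.5) holds.

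Choose $z'<z$ with $z'^3>2M'$, which is possible by (5.3). Summing over a grid of $O(T)$ points shows that, w.h.p., $\Delta\le z'\ell$ outside the upper cores. In the same way, $-\Delta\le z'\ell$ outside the lower cores.

It remains to consider the variables $\xi^\pm$ of the steps. By Lemma 5.1, their probabilities of exceeding $z\ell+xa_n$ tend to zero uniformly, and their sum tends to $Q(x)$. Lemma 3.5 completes the proof. All bounds used $\sigma$ and $H$ only through the stated conditions. ∎

### 5.3. The construction

Let $Q_1,Q_2,\ldots$ list the sums (5.4) with rational parameters, each infinitely often. We use the first form for statements (i) and (ii), and the second for (iii). Put $M_0=3/2$. At stage $k$, apply Section 5.2 with
$$g=f_0+\sum_{j<k}\tilde g_j,\qquad M'=M_{k-1},\qquad Q=Q_k,$$
where the $\tilde g_j$ are defined below. The slopes $M_k$ and $m_k$ are chosen as follows.

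* For (i), take $m_k=1/2$ and $M_k$ large.
* For (ii), take $M_k=1+M_{k-1}/2<2$ and $m_k$ small.
* For (iii), take $M_k=1+M_{k-1}/2$ and $m_k=0$.

In the first two cases, (5.1) and (5.3) show that the conditions $\theta_i<M_k/m_k$ and $\psi_i<1/3$ can be met.

Let $g_k$ be the resulting modification of $g$ at sample size $n_k$, expressed on $[0,1]$. We choose $n=n_k$ so large that:

1. $2r_n$ is smaller than $v-1/2$ and, for $k>1$, than $r_{n_{k-1}}$ and $1/n_{k-1}$;
2. $M_k\le\log n$, $a_n\ge(\log n)^{-2}$ and $\|g_k\|_\infty\le r_n/k$;
3. for (i) and (ii), $\rho\ge\max(M_k,1/m_k)$ on $(0,2r_n]$;
4. the law of $(\sup_H|\Delta|-z\ell)/a_n$ is within Lévy distance $1/k$ of $e^{-Q_k}$, for all $\sigma$ and $H$ allowed in Lemma 5.2.

Let $\tilde g_k$ be $(1-1/n_k)$ times the convolution of $g_k$ with a smooth probability kernel. The kernel is taken so narrow that $\|\tilde g_k-g_k\|_\infty\le1/n_k$ and the support of $\tilde g_k$ stays inside $U_{n_k}/T$. Define
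$$f=f_0+\sum_k\tilde g_k.$$

The supports are disjoint and accumulate only at $1/2$. On the $k$th support, $|f'|$ is positive and lies in $[m_k,M_k]$. Condition 2 gives $f'(1/2)=-1$, and condition 3 gives the bounds involving $\rho$. Each $g_k$ integrates to zero by symmetry, and $f(1)=1/2$. So $f$ is a density with the required regularity.

Now let $n=n_k$ in either model. Let $Y$ have the drift corresponding to $f_k=f_0+\sum_{j<k}\tilde g_j+g_k$. Let its variance be $L'(\cdot/T)$ outside $U_n$ and one on $U_n$. Since $L'=1$ or $L'=f$, this variance is allowed in Lemma 5.2, and it differs from $L'(\cdot/T)$ by at most $2r_n$. Moreover $\|f-f_k\|_\infty\le1/n$.

With $\tilde Y$ as in the proof of Lemma 3.4, the difference $\tilde Y-Y$ consists of three terms:

* a term that is uniformly $O_p(n^{-\eta})$;
* a term with slope $O_p(n^{-1/6})$;
* a Wiener integral with integrand bounded by $2r_n$, which w.h.p. oscillates by at most $r_n\log n$ on every unit interval.

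Lemma 3.1 therefore applies w.h.p. with $\epsilon=(\log n)^{-4}$. By condition 2, $(M_k+2)\epsilon=o(a_n)$, and so w.h.p.
$$\sup_{U_n}|\Delta|-o(a_n)\le TS_n(1)\le\sup_{[\ell^2,T-\ell^2]}|\Delta|+o(a_n).$$
Together with condition 4, this shows that every $e^{-Q_k}$ is a partial limit.

The set of partial limits is invariant under increasing affine maps. By a diagonal argument it also contains every nondegenerate weak limit of its members. For $G\in\mathcal G_1$, restrict $\nu$ to compact subintervals of $(0,\infty)$ and discretize it. This approximates $-\log G$ by finite sums of exponentials, and a rescaling of $x$ makes all exponents at least one. For $G\in\mathcal G_2$, the function $-\log G$ is convex and decreases to zero. Polygonal approximation gives sums of the second form in (5.4) that converge to it at every continuity point of $G$. This proves the theorem. ∎

## 6. Proofs of Theorems 2.3 and 2.4

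Both theorems follow from a version of the explicit limit in which the function may depend on $n$. Put $P=\exp(\sqrt{\log n})$.

**Lemma 6.1.** *Let $f'$ be continuous and negative, and let $f_n$ be continuously differentiable with $f_n'\to f'$ uniformly. Suppose that $f_n'$ and $L'$ oscillate by $o(1/\log n)$ on intervals of length $P/T$. In the Gaussian model with $\varphi=Tf_n(\cdot/T)$ and $w=|2f_n'L'|^{-1/3}$, the variable*
$$\log n\,\{S_n^*/\ell-\mu_n(C_{f,L})\}$$
*is asymptotically standard Gumbel.*

*Proof.* Let $Y^*(\tau)=W^*(\tau)-\tau^2/2$ for a Brownian motion $W^*$, and let $\Delta^*$ be its error process on an interval of length $O(T)$. By Lemma 3.3, away from the ends $\Delta^*$ is w.h.p. $O(\ell)$ and can be computed on any windows that extend at least $C\ell$ to each side.

Apply Theorem 2.2 of [6] to normal regression with $f(t)=-bt$ on $(1/4,3/4]$, where $b^{2/3}=2c$. By Lemma 3.4 and Brownian scaling,
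$$\log n\,\Big\{2^{-1/3}\ell^{-1}\sup_A|\Delta^*|-\mu_n(2c)\Big\}\tag{6.1}$$
is asymptotically standard Gumbel for an interval $A$ of length $cT-O(\ell^2)$. The position of $A$ is immaterial as long as it stays at distance $\gg\ell$ from the ends. Here $c>0$ is arbitrary, and $\mu_n(2c')-\mu_n(2c)=\log(c'/c)/\log n$. By monotonicity in $A$, the conclusion extends to any length $(c+o(1))T$.

Cut $[0,T]$ into pieces of length $P$, the last one possibly shorter. Let $m_j$ and $\sigma_j$ be the values of $|\varphi'|$ and $\sigma$ at the start of the $j$th piece. On that piece, define
$$d\tau(t)=\Big(\frac{m_j^2}{\sigma_j^2}\Big)^{1/3}\frac{\sigma^2(t)}{\sigma_j^2}\,dt,\qquad dW^*(\tau(t))=\Big(\frac{m_j}{\sigma_j^4}\Big)^{1/3}dX(t).$$
Then $W^*$ is a standard Brownian motion, and $\tau(H_n)$ has length $(C_{f,L}/2+o(1))T$.

Suppose that $s<t\le r$ lie in the $j$th piece and that $r-s=O(\ell)$. Treating the noise and the drift separately, the oscillation condition gives
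$$\frac{Y(r)-Y(s)}{r-s}-\varphi(t)=(m_j\sigma_j^2)^{1/3}\{1+o(\ell^{-3})\}\Big\{\frac{Y^*(\tau(r))-Y^*(\tau(s))}{\tau(r)-\tau(s)}+\tau(t)\Big\}+o(\ell^{-2}),$$
with uniform deterministic remainders. For small $\epsilon$, the maps $y\mapsto y\pm\epsilon(|y|+\ell)$ are continuous and increasing. The relation is therefore preserved by the infimum and supremum in (3.1). Using Lemma 3.3 for both processes, we obtain w.h.p.
$$w(t)|\Delta(t)|=2^{-1/3}|\Delta^*(\tau(t))|+o(\ell^{-2}),\tag{6.2}$$
uniformly over $t\in H_n$ at distance at least $C\ell$ from the cut points.

The excluded set and its image under $\tau$ are covered by grids of mesh $1/\ell$ with $O(T\ell^2/P)$ points. For fixed $x$, the level $\ell\{\mu_n(C_{f,L})+x/\log n\}$ equals $\ell-O(1/\ell)$. By (3.2), applied on local windows, each of the weighted errors in (6.2) exceeds a level $\ell-C/\ell$ at a given grid point with probability at most
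$$2\exp\{-\ell^3/3+O(\ell)\}=T^{-1}e^{O(\ell)}.$$
Since $\log P=\ell^{3/2}$, these probabilities sum to $o(1)$. The excluded sets thus affect neither supremum at the relevant level, and the lemma follows from (6.1) and (6.2). ∎

*Proof of Theorem 2.3.* Since $\log(T/P)\sim\frac13\log n$, the Dini–Lipschitz condition gives the hypothesis of Lemma 6.1 with $f_n=f$. Apply that lemma and Lemma 3.4. ∎

*Proof of Theorem 2.4.* We have
$$|f'(t)|=1-\frac14\sum_{k\ge1}k^{-1-\gamma}\cos(2^{k+1}\pi t).$$
The bounds on $|f'|$ follow from $\sum k^{-3/2}<8/3$. The modulus of continuity is at most $C\sum_kk^{-1-\gamma}\min(1,2^k\delta)$, which is $O\{(\log(1/\delta))^{-\gamma}\}$. Also $f(1)=1/2$ and $\int_0^1f=1$. In both models $L'$ is Lipschitz.

Choose $k_n$ with $T\log n\le2^{k_n}<2T\log n$, and let $f_n$ be obtained by truncating the series at $k_n$. Then $T\|f-f_n\|_\infty=O(\ell^{-3})$. On intervals of length $P/T$, the oscillation of $f_n'$ is at most
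$$C\sum_{k\le k_n}k^{-1-\gamma}\min(1,2^kP/T)=O\{(\log n)^{-1/2-\gamma}\}=o(1/\log n).$$

Put $w=|2f'L'|^{-1/3}$ and $w_n=|2f_n'L'|^{-1/3}$. Define $Z_n'$ like $Z_n$, but with the weight $w_n$ and the interval $(u+2^{-k_n},v-2^{-k_n}]$. By (3.1), replacing $f$ by $f_n$ in the Gaussian model changes $\Delta$ by $O(\ell^{-3})$. Lemmas 6.1 and 3.4 therefore show that $Z_n'$ is asymptotically standard Gumbel.

Let $t$ belong to this smaller interval. Let $t'$ be the nearest multiple of $2^{-k_n}$ to the left of $t$ if $\hat f_n(t)>f(t)$, and the nearest one to the right otherwise. By monotonicity of $\hat f_n$,
$$|\hat f_n(t')-f(t')|\ge|\hat f_n(t)-f(t)|-2^{1-k_n}.$$
At $t'$, all the omitted cosines equal one, so
$$|f'(t')|=|f_n'(t')|-\frac14\sum_{k>k_n}k^{-1-\gamma}.$$
The sum is of exact order $(\log n)^{-\gamma}$, while $w_n(t')=w_n(t)\{1+o(1/\log n)\}$. Hence, for some $c>0$ and all large $n$,
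$$w(t')\ge\{1+c(\log n)^{-\gamma}\}\,w_n(t).$$
Taking suprema, and using that $Z_n'$ is tight and $\mu_n\to1$, we obtain
$$Z_n\ge Z_n'+(c+o_p(1))(\log n)^{1-\gamma}.$$
Both assertions follow. ∎
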